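# Attraction of Generalized Conjugate Gradient Algorithms to Saddle Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theorem for the generalized conjugate gradient algorithms of Liu and Storey cannot be strengthened to avoidance of saddle points from almost every starting point. Arbitrarily near a generic quadratic saddle with at least two positive eigenvalues, we construct an open set of functions on which the finite-difference algorithm, with a fixed differencing length, converges to the saddle from a truncated open cone. The restart parameter need only be large enough. The line search is either backtracking or a specified strong Wolfe search with an arbitrarily tight tolerance. For the algorithm with exact second derivatives, we obtain a $C^2$ function whose saddle attracts an open set. On quadratic functions, the same line searches are shown to reach a saddle only from a hyperplane.

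**Key Words.** Unconstrained optimization, generalized conjugate gradient methods, inexact line search, saddle points.

## 1. Introduction

A descent method that is proved only to find stationary points is usually expected to find minimizers, because saddle points should be unstable. We examine this expectation for the algorithms of Liu and Storey (Ref. 1), which are recalled first.

Let $f$ be a $C^2$ function on $R^n$, and write $g_k=f'(x_k)$. The iteration is

$$x_{k+1}=x_k+a_ks_k,\qquad s_1=-g_1,\qquad s_k=-\alpha_kg_k+\beta_ks_{k-1}.\tag{1}$$

The *generalized direction* is given by

$$\alpha_k=\frac{t_k\|g_k\|^2-u_kg_k^Ts_{k-1}}{t_kv_k-u_k^2},\qquad \beta_k=\frac{u_k\|g_k\|^2-v_kg_k^Ts_{k-1}}{t_kv_k-u_k^2}.\tag{2}$$

Algorithm A1 takes $H_k=f''(x_k)$ and

$$t_k=s_{k-1}^TH_ks_{k-1},\qquad u_k=g_k^TH_ks_{k-1},\qquad v_k=g_k^TH_kg_k.\tag{3}$$

If $H_k$ is positive definite on the plane of $g_k$ and $s_{k-1}$, the unit step then minimizes the quadratic Taylor model over that plane. Algorithm A2 replaces each product $H_kz$ in (3) by

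$$(\|z\|/h)\,[g_k-f'(x_k-hz/\|z\|)].\tag{4}$$

The length $h>0$ is fixed; Ref. 1 recommends the square root of the machine precision.

Both algorithms use (2) only if

$$t_k>0,\quad v_k>0,\quad 1-\frac{u_k^2}{t_kv_k}\ge\frac1{4r},\quad \frac{v_k}{\|g_k\|^2}\le r\,\frac{t_k}{\|s_{k-1}\|^2}.\tag{5}$$

They restart with the steepest descent direction when (5) fails and, if $n>2$, after $n$ line searches. Since we study limits, we set the stopping tolerance to zero.

Whatever the source of $t_k,u_k,v_k$, the tests (5) imply (Ref. 1, Theorem 2.1 and inequality (34))

$$-g_k^Ts_k\ge\|g_k\|\,\|s_k\|/\sqrt{1+r^2}.\tag{6}$$

On a bounded level set, this gives $g_k\to0$ under the strong Wolfe conditions

$$|g_{k+1}^Ts_k|\le c_1|g_k^Ts_k|,\qquad 0<c_1<1,\tag{7}$$

$$f(x_{k+1})\le f(x_k)+c_2a_kg_k^Ts_k,\qquad 0<c_2<1/2.\tag{8}$$

An exact line search will mean taking the first local minimizer along the ray. Our examples use either of two rules, with any prescribed $c_1,c_2$.

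**Rule W.** Search exactly along a restart direction. Along a generalized direction, take $a_k=1$ if it satisfies (7) and (8), and otherwise any step that does.

**Rule B.** Take the first of $1,1/2,1/4,\dots$ that satisfies (8).

Avoidance of strict saddle points from almost every start is proved by Lee et al. (Ref. 2) for gradient descent with a small fixed step, and by O'Neill and Wright (Ref. 3) for the heavy-ball method. Muşat and Boumal (Ref. 4) prove it for gradient descent with a stabilized backtracking search. Krylov methods with such guarantees exploit negative curvature or use randomization (Refs. 5 and 6).

On the negative side, Schaeffer and McCalla (Ref. 7) and Ref. 4, Remark 6, give functions for which an exceptional step size collapses a distant open set onto the stable manifold. The saddle itself remains unstable. Attraction to saddles has also been reported for sharpness-aware minimization (Ref. 8), which evaluates gradients at a fixed distance as (4) does, but does not enforce descent. We know of no earlier result in either direction for Algorithms A1 and A2.

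In Section 2, we show that a quadratic saddle can be reached only from a hyperplane, under Rule B or under (7) with $c_1\le1/2$. In Section 3, we show that an arbitrarily small perturbation can make the saddle attract an open set, although $f$ decreases at every step and no test in (5) fails. Section 4 shows that the main features of the examples are necessary.

## 2. Quadratic Functions

Let $q(x)=x^THx/2$, where the symmetric matrix $H$ has a negative eigenvalue. Algorithms A1 and A2 coincide on $q$. Let $e$ be a unit eigenvector for the smallest eigenvalue. Multiplying $q$ by a positive constant, we may suppose that $He=-e$, so that $H+I$ is positive semidefinite.

In the linear conjugate gradient method, $|e^Tx_k|\ge|e^Tx_1|$ as long as only positive curvature has been met, since the residual polynomials then have positive zeros. We need an argument that does not depend on conjugacy. The quantity used below was suggested by the classical integrals of geodesic motion on a quadric (Ref. 9).

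For a point $x$ and a direction $s$, write

$$g=Hx,\qquad \xi=e^Tx,\qquad \eta=e^Ts,\qquad \Gamma(x,s)=\xi s+\eta g.$$

Since $e^Tg=-\xi$,

$$\Gamma(x,-\alpha g+\beta s)=\beta\,\Gamma(x,s),\qquad \Gamma(x+as,s)=\Gamma(x,s)+a\eta(H+I)s.\tag{9}$$

Along any iteration (1), $\Gamma$ therefore starts at zero and stays in the range of $H+I$. Hence

$$N(x,s)=\max_z\,[2\Gamma^Tz-z^T(H+I)z]=\Gamma^T(H+I)^+\Gamma\ge0\tag{10}$$

is finite, where $+$ denotes the pseudoinverse. For a constant $c\ge0$, put

$$U(x,s)=(\xi^2-c^2)\|s\|^2-N(x,s).$$

By (9), a step $as$ adds $2a\eta\,\Gamma^Ts+a^2\eta^2s^T(H+I)s$ to $N$. Substituting $\Gamma^Ts=\xi\|s\|^2+\eta g^Ts$, we obtain

$$U(x+as,s)=U(x,s)+2\eta^2[q(x)-q(x+as)].\tag{11}$$

**Theorem 2.1.** Apply (1) to $q$ with arbitrary real coefficients and nonzero directions. Suppose that $q(x_k)$ is nonincreasing and

$$|\beta_k|\,\|s_{k-1}\|\le\|s_k\|,\qquad k\ge2.\tag{12}$$

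Then $|e^Tx_k|\ge|e^Tx_1|$ for all $k$. In particular, this holds for every method (1) with exact line searches.

**Proof.** Take $c=|\xi_1|$, so that $U(x_1,s_1)=0$. If $U(x_k,s_k)\ge0$, then $U(x_{k+1},s_k)\ge0$ by (11), and so $|\xi_{k+1}|\ge c$. By (9) and (12),

$$U(x_{k+1},s_{k+1})=\beta_{k+1}^2U(x_{k+1},s_k)+(\xi_{k+1}^2-c^2)(\|s_{k+1}\|^2-\beta_{k+1}^2\|s_k\|^2)\ge0.$$

An exact search gives $g_k^Ts_{k-1}=0$, which implies (12). □

After an inexact search, the generalized direction can violate (12), and $U$ must be corrected. Suppose that $g\ne0$ and $T=s^THs>0$. Let $y$ minimize $q$ on the line through $x$ with direction $s$, and put

$$\xi_y=e^Ty,\quad G=\|g\|^2,\quad \gamma=g^Ts,\quad D=\gamma^2/T,\quad \tau=D/G,\quad m=s-(\gamma/G)g.$$

Thus $D=2[q(x)-q(y)]$. Define

$$\Psi(x,s)=U(x,m)+(e^Tm)^2\,DG/(G+D).\tag{13}$$

By (9) and (11),

$$U(y,s)=U(x,m)+(\xi^2-c^2)\gamma^2/G+\eta^2D.$$

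Since $\gamma\xi_y=\gamma\xi-D\eta$ and $e^Tm=\eta+\gamma\xi/G$, expansion gives

$$\gamma^2\xi^2/G+\eta^2D-\gamma^2\xi_y^2/(G+D)=(e^Tm)^2DG/(G+D).$$

Therefore,

$$\Psi(x,s)=U(y,s)+T\tau\,[c^2-\xi_y^2/(1+\tau)].\tag{14}$$

Restricting $z$ in (10) to multiples of $s$ yields $N(y,s)\ge\xi_y^2\|s\|^4/(T+\|s\|^2)$. As $\|s\|^2=\|m\|^2+T\tau$, it follows from (14) that

$$\Psi(x,s)\le\|m\|^2\left[\frac{\xi_y^2}{(1+\|s\|^2/T)(1+\tau)}-c^2\right]\le\|m\|^2\left[\frac{\xi_y^2}{(1+\tau)^2}-c^2\right].\tag{15}$$

If $m=0$, then $y=x-\tau g$, and $\xi_y=(1+\tau)\xi$.

**Theorem 2.2.** Apply Algorithm A1 or A2 to $q$ with positive steps, allowing additional restarts at any time. Suppose that either

(i) $a_k\le1$ on all generalized directions, or

(ii) every step satisfies (7) with $c_1\le1/2$.

Then $|e^Tx_k|\ge|e^Tx_1|$ for every iterate.

**Proof.** It suffices to consider the iterates from one restart up to the next, with $\xi_1=c>0$. If $s_1^THs_1\le0$, then $\xi_2=(1+a_1)c$ and a restart follows. Otherwise, every line searched before the next restart has positive curvature. For such a line $(x,s)$, write

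$$X=\xi-c,\qquad Y=\xi_y-c.$$

We prove by induction that

$$\Psi(x,s)\ge0,\qquad \xi_y\ge(1+\tau)c,\qquad X\ge0,\qquad\text{and, in case (ii), } X\le3Y.\tag{16}$$

On the first line, $m=0$ and $X=0$, so (16) holds.

Assume (16). Scale $s$ so that $y=x+s$, as is already true of a generalized direction. Then scale $x,s,c$ together so that $T=1$. We have

$$g^Ts=-1,\qquad \tau=1/G,\qquad \eta=Y-X.$$

The gradient $g_y=Hy$ is orthogonal to both $s$ and $g$, and $Hs=g_y-g$.

Let $x'=x+as$ be the next iterate, and put $b=1-a$. Primes will denote quantities at this iterate. Then $X'=bX+aY$. In case (i), either $X=0$ or $b\ge0$. In case (ii), $|b|\le1/2$ and $X\le3Y$. In both cases $X'\ge0$, which is the required bound at $x'$.

Suppose now that the algorithm continues with a generalized direction $s'$, and put $\rho=a\|g_y\|^2$. Then

$$g'=ag_y+bg,\qquad g'^Ts=-b,\qquad u=g'^THs=\rho-bG,\qquad \|g'\|^2=a\rho+b^2G.$$

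The vector $p=g'-us$ is conjugate to $s$, and $w=p^THp>0$ by (5). The minimizer over the new plane is $y'=y-(\rho/w)p$. With $d=u-b$, this gives

$$Y'=Y-\rho\pi/w,\qquad \pi=e^Tp=-\xi_y-\eta d.\tag{17}$$

First, we show that

$$Y'\ge Y/2,\tag{18}$$

and that

$$Y'\ge Y(1+\sigma)/(2+\sigma)\qquad\text{if } b>0 \text{ and } \eta=-\sigma Y<0.\tag{19}$$

By (17), we may assume that $\rho>0$ and $\pi>0$. Put

$$Z=GY-c,\qquad J=g'^T(H+I)g'=w+u^2+a\rho+b^2G.$$

By (16) and (14), $Z\ge0$ and

$$N(y,s)\le(\xi_y^2-c^2)\|s\|^2+c^2/G-\xi_y^2/(1+G).$$

Insert $z=Ys+\ell g'$ in (10), with $\Gamma(y,s)=\xi_ys+\eta g_y$. The terms in $\|s\|^2$ cancel, leaving

$$2\ell(bZ-\rho X)-\ell^2J\le Y^2+\frac{c^2}G-\frac{\xi_y^2}{1+G}=\frac{Z^2}{G(1+G)}.$$

Maximizing over $\ell$, we get

$$G(1+G)(bZ-\rho X)^2\le JZ^2.\tag{20}$$

Since $Z-GX=G\eta-c$, we also have

$$-(Z-GX)d-Z=G\pi+c[\rho+a(1+G)]>G\pi>0.\tag{21}$$

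If $Z=0$, then (20) forces $X=0$, contradicting (21). So $Z>0$, and we put

$$\theta=1-GX/Z=(G\eta-c)/Z.$$

Now (20) becomes

$$J\ge(u-\theta\rho)^2+[(1-\theta)\rho-bG]^2/G\ge(u-\theta\rho)^2+b^2G-2b(1-\theta)\rho.$$

Using $b<1$, (21), and $Z\le GY$, we conclude that

$$w/\rho\ge\theta^2\rho-2\theta d-1-b\ge\theta^2\rho+2\pi/Y.$$

With (17), this proves (18). In the situation of (19), we have $|\theta|\ge\sigma$ and $\pi\le\sigma Y\rho$. Hence $w/\rho\ge(2+\sigma)\pi/Y$, and (19) follows.

Secondly, we show that $\Psi(x',s')\ge0$. Moving from $x$ to $x'$ along the old line changes $\tau$ from $1/G$ to $b^2/(a\rho+b^2G)\le1/G$. The derivative of (14) with respect to $\tau$ is $c^2-\xi_y^2/(1+\tau)^2$, which is nonpositive on $[0,1/G]$ by (16). Thus $\Psi(x',s)\ge0$.

Replacing $s$ by $s'=-\alpha g'+\beta s$ at $x'$ multiplies $m$ by $\beta$. It does not decrease $D$, because $q(y')\le q(y)$. By (13),

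$$\Psi(x',s')\ge\beta^2\Psi(x',s)\ge0.$$

Thirdly, $e^Ty'>0$ by (18). If $m'\ne0$, then (15) gives $e^Ty'\ge(1+\tau')c$. If $m'=0$, the same bound follows from $X'\ge0$.

Finally, consider case (ii), and write $X'=Y-b\eta$, where $-2Y\le\eta\le Y$. If $\eta\ge0$ or $b\le0$, then $X'\le3Y/2\le3Y'$ by (18). Otherwise, (19) applies with $0<\sigma\le2$, and

$$X'\le(1+\sigma/2)Y\le3Y(1+\sigma)/(2+\sigma)\le3Y'.$$

Thus (16) holds on the new line. □

Under the hypotheses of either theorem, a stationary point of $q$ can be approached only from the hyperplane $e^Tx_1=0$. This remains true even if the steps are chosen with full knowledge of $H$.

## 3. Attracting Saddle Points

Fix Rule W or Rule B. Throughout this section, $H$ is a symmetric matrix with distinct nonzero eigenvalues, of which at least two are positive and at least one is negative. For Rule B, we also require that no eigenvalue be one of $1,2,4,\dots$. In suitable orthonormal coordinates,

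$$H=\operatorname{diag}(\lambda_1,\dots,\lambda_n),\qquad \lambda_1,\lambda_2>0>\lambda_3.$$

Let $E$ be the plane of the first two coordinates, and again let $q(x)=x^THx/2$.

Within $E$, a generalized step is a Newton step and would land at the origin. A small curvature error therefore determines the *direction* of the next iterate, and with it the next coefficient $\alpha_k$. We choose the errors so that $\alpha_k$ is close to $1/\lambda_k$ for $k\ge3$. Step $k$ then nearly removes the $k$th coordinate, whatever the sign of $\lambda_k$.

Choose a unit vector $\bar x_1\in E$ with both coordinates nonzero. Let $\bar a$ be the step that the rule gives for $q$ along $\bar s_1=-H\bar x_1$. For Rule B, choose $\bar x_1$ so that no trial step gives equality in (8). This is possible because the Rayleigh quotient is not constant on $E$.

The vector $d_2=(I-\bar aH)\bar x_1$ has both coordinates nonzero. For $\theta_k$ near $\lambda_k$ and small $\varepsilon>0$, define in $E$

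$$d_k=(H-\theta_kI)^{-1}d_{k-1}\quad(3\le k\le n),\qquad d_{n+1}=\bar x_1,\tag{22}$$

$$\bar x_k=\varepsilon^{k-2}d_k\quad(2\le k\le n+1),\qquad \bar s_k=\bar x_{k+1}-\bar x_k\quad(2\le k\le n).\tag{23}$$

All inverses in this section are taken on $E$. The cycle ends at $\bar x_{n+1}=\varepsilon^{n-1}\bar x_1$.

Determine $\alpha_k,\beta_k$ by $\bar s_k=-\alpha_kH\bar x_k+\beta_k\bar s_{k-1}$. For $k=2$, the solution is unique and smooth in $(\varepsilon,\theta)$, since $Hd_2$ and $H\bar x_1$ are independent. For $k\ge3$, the equation reads

$$d_k-\varepsilon d_{k+1}=\alpha_k(\theta_kd_k+d_{k-1})+(\beta_k/\varepsilon)(d_{k-1}-\varepsilon d_k).$$

Here $d_k$ and $d_{k-1}$ are independent. So the coefficients extend smoothly to $\varepsilon=0$, where $\alpha_k=1/\theta_k$ and $\beta_k=0$.

Define polynomials in $\lambda$ by

$$Q_1=-\lambda,\quad P_2=1-\bar a\lambda,\quad Q_k=-\alpha_k\lambda P_k+\beta_kQ_{k-1},\quad P_{k+1}=P_k+Q_k.\tag{24}$$

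Then $\bar x_k=P_k(H)\bar x_1$ and $P_k(0)=1$. At $\varepsilon=0$, the quadratic $P_3$ vanishes at $\lambda_1$ and $\lambda_2$, so

$$P_{n+1}(\lambda)=(1-\lambda/\lambda_1)(1-\lambda/\lambda_2)\prod_{k=3}^n(1-\lambda/\theta_k).$$

Consider the equations

$$P_{n+1}(\lambda_j)=0,\qquad j=3,\dots,n.\tag{25}$$

They hold at $\varepsilon=0$, $\theta_k=\lambda_k$, where their Jacobian with respect to $\theta$ is diagonal and nonsingular. The implicit function theorem gives a solution $\theta(\varepsilon)$ for all small $\varepsilon$, which we use from now on.

Next, we construct curvature matrices that produce these steps, using the symmetric rank-one and Powell secant formulas (Ref. 10). With $s=\bar s_k$ and $z=-H\bar x_{k+1}$, put

$$C_2=\frac{zz^T}{z^Ts},\qquad C_k=\frac{zs^T+sz^T}{\|s\|^2}-\frac{(z^Ts)\,ss^T}{\|s\|^4}\quad(3\le k\le n).$$

Because $\lambda_3<0$, the number $d_3^THd_2$ has a positive limit as $\varepsilon\to0$. Hence $C_2$ is defined and $\|C_k\|=O(\varepsilon)$ for every $k$. The matrix $B_k=H+C_k$ is positive definite on $E$, agrees with $H$ on $E^\perp$, and satisfies

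$$B_k\bar s_k=-H\bar x_k.\tag{26}$$

A *model cycle* starts from $(x_1,a_1)\in R^n\times R$ near $(\bar x_1,\bar a)$, with $g_1=Hx_1$. For $k=2,\dots,n$, it applies (1)–(3) with $H_k=B_k$ and $a_k=1$. Its gradients are either

$$g_k=H\bar x_k+B_k(x_k-\bar x_k)\quad\text{(Type 1)},\qquad\text{or}\qquad g_k=Hx_k\quad\text{(Type 2)}.$$

Write $F(x_1,a_1)=x_{n+1}/\varepsilon^{n-1}$.

**Lemma 3.1.** There is $r_0\ge2$ such that the following statements hold for all sufficiently small $\varepsilon>0$.

(a) From $(\bar x_1,\bar a)$, both model cycles generate (23). The tests (5) hold strictly with $r=r_0$, and the unit steps satisfy (7) and (8) strictly for $q$.

(b) The map $F$ is smooth near $(\bar x_1,\bar a)$. Its derivative there is zero for Type 1, and has range in the span of $\bar x_1$ for Type 2.

**Proof.** When $g_k$ and $s_{k-1}$ span $E$, formula (2) gives $s_k=-B_k^{-1}g_k$. By (26), both cycles therefore generate (23).

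As $\varepsilon\to0$, the directions of $H\bar x_k$ and $\bar s_{k-1}$ have independent limits, and $B_k\to H$. We choose $r_0$ so that the limiting tests hold strictly. Moreover,

$$\frac{\bar s_k^TH\bar x_{k+1}}{\bar s_k^TH\bar x_k}\to0,\qquad \frac{q(\bar x_{k+1})-q(\bar x_k)}{\bar s_k^TH\bar x_k}\to\frac12>c_2.$$

This proves (a) and the smoothness of $F$.

Now vary $a_1$, and vary $x_1$ within $E$. For Type 1,

$$x_3=\bar x_2-B_2^{-1}H\bar x_2=\bar x_3,$$

and $F$ is constant. For Type 2, $x_{k+1}=B_k^{-1}C_kx_k$. Since $C_2$ has rank one, $x_3$ is a multiple of $\bar x_3$, and $F$ is a multiple of $\bar x_1$.

It remains to vary the $j$th coordinate $\zeta$ of $x_1$, where $j\ge3$. Reflection of that coordinate commutes with the cycle. So all other coordinates of $F$ are even in $\zeta$ and have zero derivative at $\zeta=0$. The $j$th coordinate of $x_{n+1}$ is $P_{n+1}(\lambda_j)\zeta$, with the coefficients of the varied cycle used in (24). Its derivative at zero vanishes by (25). □

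We now realize Type 2 by finite differences.

**Theorem 3.1.** Let $H$ and the rule be as above. For every $h>0$ and $\nu>0$, there exist a $C^\infty$ function $f_0$ with $\|f_0''(x)-H\|\le\nu$ for all $x$, a number $\delta>0$, and a nonempty truncated open cone

$$K=\{x:\ 0<\|x\|<\rho_0,\ \ \|x/\|x\|-\bar x_1\|<\kappa\}$$

with the following property. Every $C^2$ function $f$ within $\delta$ of $f_0$ in the $C^2$ norm on $\|x\|\le2h$ has a nondegenerate saddle point $x^*$. For every $r\ge r_0$, Algorithm A2 converges to $x^*$ from every point of $x^*+K$, and no test in (5) fails. These functions include polynomials with bounded level sets.

**Proof.** Put $d_1=H\bar x_1$. Near the origin, step $k$ of Algorithm A2 evaluates the gradient close to the two points

$$-h\bar s_{k-1}/\|\bar s_{k-1}\|,\qquad -hH\bar x_k/\|H\bar x_k\|.\tag{27}$$

As $\varepsilon\to0$, these tend to points in the limiting directions of $d_{k-1}$ and $-Hd_k$.

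We may assume that all these limit points are distinct. Indeed, $d_1,d_2,Hd_2$ are pairwise independent, and $d_k$ is independent of $Hd_k$. In the limit, (22) multiplies the ratio of the two coordinates by $(\lambda_2-\lambda_k)/(\lambda_1-\lambda_k)$, a nonconstant function of $\lambda_k$. Arbitrarily small successive changes of $\lambda_3,\dots,\lambda_n$ therefore remove all coincidences. We make these changes smaller than $\nu/2$, and small enough to keep the same $r_0$.

Choose smooth functions $\chi_2,\dots,\chi_n$, independent of $\varepsilon$, with disjoint compact supports that avoid the origin. Let $\chi_k$ equal 1 near the two limit points of step $k$. Put

$$f_0(x)=q(x)+\frac12\sum_{k=2}^n\chi_k(x)\,x^TC_kx.\tag{28}$$

Fix $\varepsilon$ so small that Lemma 3.1 applies, $\varepsilon^{n-1}\le1/8$, the bound on $f_0''$ holds, and $f_0'(x)=B_kx$ near the points (27).

For a unit vector $z$ near $\bar x_1$, let $a(z)$ be the first step for $q$. It is smooth in $z$ for Rule W and constant for Rule B. By Lemma 3.1, the Type 2 map

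$$z\mapsto F(z,a(z))/\|F(z,a(z))\|$$

fixes $\bar x_1$ and has zero derivative there. For small $\kappa$, it maps the closed cap $\|z-\bar x_1\|\le\kappa$ of the unit sphere into the cap of radius $\kappa/2$. We also take $\kappa$ so small that, on the closed cap, $\|F\|\le2$ and all strict inequalities in the tests and line searches persist.

Now let $f$ be within $\delta$ of $f_0$. Near the origin, $f_0=q$ and $H$ is nonsingular. For small $\delta$, $f$ therefore has a nondegenerate saddle $x^*=O(\delta)$. On a fixed ball,

$$f'(x^*+x)=Hx+O(\delta\|x\|),\qquad f(x^*+x)-f(x^*)=q(x)+O(\delta\|x\|^2).\tag{29}$$

If $d$ is a unit vector with $-hd$ near one of the points (27), then

$$[f'(x^*+x)-f'(x^*+x-hd)]/h=B_kd+O(\delta+\|x\|).\tag{30}$$

Start at $x^*+\rho z$, with $z$ in the closed cap. A cycle consists of finitely many continuous operations with nonvanishing denominators. By (29) and (30), as $\delta,\rho\to0$, the first step length tends to $a(z)$, and the scaled iterates $(x_k-x^*)/\rho$ tend to those of the Type 2 cycle. The convergence is uniform in $z$ and $f$.

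For small $\delta$ and $\rho_0$, all tests are therefore passed and all unit steps along generalized directions are accepted. Each cycle maps $x^*+K$ into itself and at least halves the distance to $x^*$. The intermediate iterates are within a fixed multiple of that distance, so $x_k\to x^*$.

Finally, $f_0$ can be approximated in $C^2$ on the ball by a polynomial. Adding a sufficiently small positive multiple of $\|x\|^{2M}$, with $2M$ larger than its degree, makes the level sets bounded. □

The collapsing device of Ref. 4, Remark 6, can be used to lead distant points into $K$. Since $K$ is open, the effect now survives perturbation.

**Corollary 3.1.** Let $n\ge3$, $h>0$, and let $\Omega\subset R^n$ be compact. There is a polynomial with bounded level sets on which Algorithm A2, with Rule B and any $r\ge r_0$, converges to one nondegenerate saddle from every point of $\Omega$. The property persists under perturbations that are small in $C^2$ on a sufficiently large ball.

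**Proof.** Take $f_0$ and $K$ from Theorem 3.1, and pick $z_n\in K$. Choose $z_{n-1},\dots,z_1$ far from each other and from the origin, with consecutive segments $z_{k+1}-z_k$ orthogonal. By translation, we may place $\Omega$ far from all these points, in a direction from $z_1$ orthogonal to $z_2-z_1$.

Take a smooth function equal to $f_0$ on $\|x\|\le2h$, to $\|x-z_1\|^2/2+M_0$ near $\Omega$, and to $\|x-z_{k+1}\|^2/2+M_k$ within $2h$ of $z_k$, for $1\le k<n$. Choose the constants $M_{n-1},\dots,M_0$ successively so large that the steps $x\to z_1\to\dots\to z_n$ satisfy (8) strictly for all $x\in\Omega$.

The Hessians used in these steps equal $I$, so they are the unit steps of the algorithm, and (5) holds strictly. The algorithm then restarts at $z_n$. By compactness, after a small $C^2$ perturbation the first cycle still carries $\Omega$ into $x^*+K$. Polynomial approximation completes the proof. □

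Exact second derivatives do not remove the attraction.

**Theorem 3.2.** Let $H$ and the rule be as above. For every $\nu>0$, there is a $C^2$ function $f$, smooth away from the origin, with

$$f'(0)=0,\qquad f''(0)=H,\qquad \|f''(x)-H\|\le\nu\quad\text{for all }x,$$

and with the following property. Every neighborhood of the origin contains a nonempty open set from which Algorithm A1, with any $r\ge r_0$, converges to the origin without leaving that neighborhood.

**Proof.** Let $\chi$ be smooth, supported in the unit ball, and equal to 1 near the origin. Fix $0<\kappa<1/2$ with $\kappa\|\bar x_2\|<\|\bar x_2-\bar x_1\|$, and put

$$\varphi_\varepsilon(x)=\frac12\sum_{k=2}^n\chi\!\left(\frac{x-\bar x_k}{\kappa\|\bar x_k\|}\right)(x-\bar x_k)^TC_k(x-\bar x_k).$$

Each term has second derivative $O(\varepsilon)$, uniformly in $x$. For a nonincreasing sequence $\varepsilon_j\to0$, define

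$$\rho_1=1,\qquad \rho_{j+1}=\varepsilon_j^{\,n-1}\rho_j,\qquad f(x)=q(x)+\sum_{j\ge1}\rho_j^2\varphi_{\varepsilon_j}(x/\rho_j).$$

The norms of successive centers have ratio $O(\varepsilon_1)$. For small $\varepsilon_1$, the supports are thus disjoint and avoid the points $\rho_j\bar x_1$. The sum and its first two derivatives are $o(\|x\|^2)$, $o(\|x\|)$, and $o(1)$ at the origin. Hence $f$ has the stated smoothness and bounds.

Consider a cycle starting near $\rho_j\bar x_1$, and scale it by $1/\rho_j$. Near the points (23), the gradients and Hessians used by Algorithm A1 are those of Type 1. At the points themselves, the values and gradients are those of $q$.

For Rule B, the first step is $\bar a$ when $\varepsilon_1$ is small, since the comparisons that select it are strict. For Rule W, $f$ is strictly convex along the first line, and from $\bar x_1$ the minimizer on that line is $\bar x_2$. The first step is then a smooth function of the starting point, determined by the quadratic piece near $\bar x_2$.

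By Lemma 3.1, there is $\delta(\varepsilon)>0$, independent of the rest of the sequence, such that

$$\|x_1/\rho_j-\bar x_1\|\le\delta(\varepsilon_j)\quad\Longrightarrow\quad \|x_{n+1}/\rho_{j+1}-\bar x_1\|\le\tfrac12\|x_1/\rho_j-\bar x_1\|,$$

and such that the whole cycle stays within $O(\rho_j)$ of the origin.

Let $\varepsilon_j$ run through $\varepsilon_1,\varepsilon_1/2,\varepsilon_1/3,\dots$, repeating each value long enough that

$$2^{1-j}\delta(\varepsilon_1)\le\delta(\varepsilon_j)\qquad\text{for all }j.$$

A cycle then maps the open ball with center $\rho_j\bar x_1$ and radius $2^{1-j}\delta(\varepsilon_1)\rho_j$ into the next such ball. Since $\rho_j\to0$, the theorem follows. □

Changing this function outside a large ball gives bounded level sets and does not affect these iterates.

## 4. Discussion on the Examples

Theorem 3.1 allows $c_1$ to be arbitrarily small, but its line searches are not all exact. Theorem 3.2 gives an open set, but not a cone. The results of Section 2 show that the first restriction is unavoidable, and that the second is unavoidable under (7) and (8) with $c_1\le1/2$.

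**Theorem 4.1.** Let the origin be a nondegenerate saddle of a $C^2$ function $f$. Let $e$ be a unit eigenvector for the smallest eigenvalue of $H=f''(0)$. Fix $r$, and consider either

(a) Algorithm A1 or A2 with exact line searches, or

(b) Algorithm A1 with positive steps satisfying (7) and (8), where $c_1\le1/2$.

For a ball $V$ about the origin, let $S$ be the set of nonzero starting points of runs that stay in $V$ and converge to the origin. If $V$ is small enough, then $e^Tx/\|x\|\to0$ as $x\to0$ in $S$. In particular, $S$ contains no truncated open cone with vertex at the origin.

**Proof.** Let $f(0)=0$, and choose $V$ so that $f''$ is bounded and $\|f'(x)\|/\|x\|$ is bounded away from zero on it. Either line search decreases $f$ by at least a fixed multiple of $(g_k^Ts_k)^2/\|s_k\|^2$. By (6), there are positive constants $L_1,L_2$ such that, on every run in question,

$$f(x_k)\ge f(x_k)-f(x_{k+1})\ge L_1\|x_k\|^2\ge L_2f(x_k)\ge0.$$

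Hence $\|x_k\|\le L\vartheta^k\|x_1\|$, with $L$ and $\vartheta<1$ independent of the run. A run that stops at the origin is extended by zeros.

Suppose that a sequence of such runs has $x_1\to0$ and $|e^Tx_1|\ge c\|x_1\|$, with $c>0$. Pass to a diagonal subsequence along which, for each $k$, the scaled points $x_k/\|x_1\|$ converge to some $X_k$, the unit directions converge to some $S_k$, and the restart decision is eventually constant. Then $\|X_k\|\le L\vartheta^k$.

We show by induction that the $X_k$ form a run on $q$ covered by Section 2. This gives $|e^TX_k|\ge c$ for all $k$, which is a contradiction.

If the claim holds up to $X_k$, then $HX_k\ne0$, and $S_k$ is a descent direction by (6). In case (a), each unit direction is a combination of the orthonormal vectors $g_k/\|g_k\|$ and $s_{k-1}/\|s_{k-1}\|$. This property passes to the limit, as do descent and exactness, so Theorem 2.1 applies.

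In case (b), condition (7) passes to the limit. It forces a positive step and $S_k^THS_k>0$. If the direction is generalized, let $t,u,v$ be the limits of (3) for the normalized vectors. Then $t>0$, $v\ge0$, and $u^2\le(1-1/(4r))tv$.

If $v=0$, then $u=0$, and (2) makes $S_k$ parallel to $HX_k$. This gives $S_k^THS_k=0$, which is impossible. So (5) holds in the limit, $S_k$ points along the generalized direction for $q$, and Theorem 2.2(ii) applies. □

The restart parameter in the examples need not be large. Take Rule W, $H=\operatorname{diag}(1,3,-1)$, and $\bar x_1$ proportional to $(3,1,0)$. In the limit $\varepsilon\to0$, the quantity $1-u_k^2/(t_kv_k)$ equals $3/4$ for $k=2$ and $1/28$ for $k=3$. The curvature ratios in (5) are $1$ and $7/6$. Thus $r_0=8$ suffices.

In this example, the third direction is $g_3+\varepsilon s_2$ to leading order. It descends within $E$, while the positive coefficient of $g_3$ cancels the unstable coordinate. By (2) and (5), this sign cannot occur after an exact search. Condition (7) does not exclude it, because (7) measures $g_{k+1}^Ts_k$ against the old gradient, which is here much larger than the new one.

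**Remark 4.1.** The examples are existence results. The cone and the neighborhood of functions in Theorem 3.1 may be very small, and the function is chosen after $h$. The function in Theorem 3.2 is only shown to be $C^2$ at the saddle, and no persistence under perturbation is claimed for it. We have not decided whether that function can be made analytic, or whether Theorem 2.2(ii) holds for every $c_1<1$.

## References

1. LIU, Y., and STOREY, C., *Efficient Generalized Conjugate Gradient Algorithms, Part 1: Theory*, Journal of Optimization Theory and Applications, Vol. 69, pp. 129–137, 1991.
2. LEE, J. D., PANAGEAS, I., PILIOURAS, G., SIMCHOWITZ, M., JORDAN, M. I., and RECHT, B., *First-Order Methods Almost Always Avoid Strict Saddle Points*, Mathematical Programming, Vol. 176, pp. 311–337, 2019.
3. O'NEILL, M., and WRIGHT, S. J., *Behavior of Accelerated Gradient Methods near Critical Points of Nonconvex Functions*, Mathematical Programming, Vol. 176, pp. 403–427, 2019.
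4. MUŞAT, A.-A., and BOUMAL, N., *Gradient Descent Avoids Strict Saddles with a Simple Line-Search Method Too*, arXiv:2507.13804, 2025.
5. ZENG, H., LIU, Y., OUYANG, W., and MILZAREK, A., *A MINRES-Based Linesearch Algorithm for Nonconvex Optimization with Non-positive Curvature Detection*, arXiv:2601.01575, 2026.
6. DRAGOMIR, R.-A., JIANG, X., SUN, B., and BOUMAL, N., *A Practical Randomized Trust-Region Method to Escape Saddle Points in High Dimension*, arXiv:2603.15494, 2026.
7. SCHAEFFER, H., and McCALLA, S. G., *Extending the Step-Size Restriction for Gradient Descent to Avoid Strict Saddle Points*, arXiv:1908.01753, 2019.
8. COMPAGNONI, E. M., BIGGIO, L., ORVIETO, A., PROSKE, F. N., KERSTING, H., and LUCCHI, A., *An SDE for Modeling SAM: Theory and Insights*, Proceedings of the 40th International Conference on Machine Learning, 2023.
9. MOSER, J., *Geometry of Quadrics and Spectral Theory*, The Chern Symposium 1979, Springer, New York, pp. 147–188, 1980.
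10. DENNIS, J. E., and MORÉ, J. J., *Quasi-Newton Methods, Motivation and Theory*, SIAM Review, Vol. 19, pp. 46–89, 1977.
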